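\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title[A Short Convergence Proof]{A Short Convergence Proof for Learned Newton--Kantorovich Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The operator learning method \textsc{CHONKNORIS} of Bacho et al.\ is supported by a Kantorovich-type theorem for Newton steps that are both Tikhonov-regularized and learned. We give a short, self-contained proof of this theorem, in a corrected form, under its original hypotheses. The residual estimate, the existence and uniqueness of the zero, the convergence of the iterates and the limiting quadratic rate all hold as claimed. The two majorant bounds and the radius confining the iterates are false as printed, already for an affine equation on the real line. We replace them by bounds that are asymptotically attained. The proof follows the exact Newton images of the iterates instead of the iterates themselves. Two Taylor expansions at one point then control each step, and a single induction finishes the argument.
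\end{abstract}

\maketitle

\section{Introduction}

A nonlinear equation $\F(v)=0$ can be solved to high accuracy by Newton steps of modest accuracy. Bacho et al.\ \cite{Bacho} build an operator learning method on this fact: they learn the operator $(\lambda I+\F'(v)^*\F'(v))^{-1}$ and insert it in a regularized Newton iteration. Their main theorem \cite[Theorem~4.2]{Bacho} combines the regularization and learning errors in one number $\bar\theta<1$ and asserts convergence when
\begin{equation}\label{eq:criterion}
2\beta L\eta\le 1-\bar\theta .
\end{equation}
Here $\beta$ bounds the inverse derivative at the initial guess, $L$ is a Lipschitz constant of $\F'$, and $\eta$ is the length of the first Newton step. For $\bar\theta=0$ this is Kantorovich's condition.

\subsection{Summary of contributions}

\begin{itemize}
\item \textbf{A short proof.} We prove convergence under the hypotheses of \cite{Bacho}, including equality in \eqref{eq:criterion}. After one operator estimate, the argument needs only Taylor's inequality and the algebra of one quadratic polynomial. It invokes no fixed-point theorem and no earlier theorem on Newton's method.

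\item \textbf{A necessary correction.} The theorem cannot be proved literally, because three of its inequalities are false (Example~\ref{ex:counter}). We prove every other conclusion unchanged, and we prove corrected forms of these three. The majorant polynomial of \cite{Bacho} is kept, but its Newton iteration must be damped. Each corrected bound is attained in a limit (Remark~\ref{rem:sharp}).

\item \textbf{A checkable hypothesis.} In \cite{Bacho} the iterates are assumed to stay in the ball on which $\F$ is controlled. We show that this is automatic if the radius of the ball is at least $2\eta$.
\end{itemize}

\subsection{Brief review of the relevant literature}

The comparison of Newton's method with a scalar quadratic is due to Kantorovich \cite{KA}. Short versions of his argument are given in \cite{Ortega,FS07}, and our induction is modeled on this classical one. Inexact steps have been studied both locally and semilocally. The local theory starts close to a zero that is assumed to exist. It was developed by Dembo, Eisenstat and Steihaug \cite{DES} for relative errors in the residual, and by Ypma \cite{Ypma} for relative errors in the step. We use Ypma's measure of error, and our local rate estimate is the standard one from that theory. Semilocal theorems, which also produce the zero, include \cite{Moret,Guo,ShenLi,FS12,RGN}.

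The proof in \cite{Bacho} derives a residual estimate, by a computation that we reuse, and then refers to \cite{DES} for a majorant analysis. Since the results of \cite{DES} are local, they do not supply this step. The closest complete argument that we know is due to Ferreira and Svaiter \cite{FS12}, who treat general majorant functions. They construct a two-parameter family of regions, follow it with an auxiliary iteration in the plane, and obtain uniqueness from the classical Kantorovich theorem. Their residuals are preconditioned by $\F'(v_0)^{-1}$, and for the majorant $\eta-t+\frac12\beta Lt^2$ their tolerance requires
\[
2\beta L\eta\le\Big(\frac{1-\bar\theta}{1+\bar\theta}\Big)^2 ,
\]
which is more restrictive than \eqref{eq:criterion}. Ramos, Gameiro and Nolasco \cite{RGN} view each iterate as a perturbed Newton image and confine these images to a ball, as we do. They allow absolute errors, and their condition has a constant below $\frac16$ in place of Kantorovich's $\frac12$. Our argument adds a direct comparison of consecutive Newton images, which reaches \eqref{eq:criterion} with one scalar recursion. We know of no earlier complete proof under this condition.

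\subsection{Outline}

Section~\ref{sec:iteration} describes the iteration and the idea of the proof. Section~\ref{sec:results} states the theorem and compares it with the printed one. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} contains the proofs.

\section{The Learned Iteration}\label{sec:iteration}

\subsection{Newton steps with Tikhonov regularization}

Let $\V,\W$ be Hilbert spaces, let $D\subset\V$ be open and convex, and let $\F:D\to\W$ be $C^1$. For $\lambda>0$, let $\widehat R_\lambda(v)$ be a bounded operator on $\V$, regarded as a learned approximation of
\[
R_\lambda(v):=\big(\lambda I+\F'(v)^*\F'(v)\big)^{-1}.
\]
With $v_0\in D$ and parameters $\lambda_k>0$, the iteration analyzed in \cite{Bacho} is
\begin{equation}\label{eq:iteration}
v_{k+1}=v_k+\delta v_k,\qquad
\delta v_k:=-\widehat R_{\lambda_k}(v_k)\,\F'(v_k)^*\F(v_k).
\end{equation}

\subsection{Newton points}

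When $\F'(v_k)$ is invertible, we call
\[
z_k:=v_k-\F'(v_k)^{-1}\F(v_k)
\]
the \emph{Newton point} of $v_k$. It is the zero of the linearization of $\F$ at $v_k$, and the algorithm never computes it. At $z_k$, the linearizations based at $v_k$ and at $v_{k+1}$ both approximate $\F(z_k)$. Subtracting the two approximations gives
\[
\|\F'(v_{k+1})(z_{k+1}-z_k)\|\le \tfrac L2\big(\|v_k-z_k\|^2+\|v_{k+1}-z_k\|^2\big).
\]
The error $v_{k+1}-z_k$ of the learned step thus moves the next Newton point only to second order. For this reason the proof needs no second variable to record accumulated errors.

\section{Theoretical results}\label{sec:results}

\subsection{Analytic setting}

We write $B_r$ for the closed ball of radius $r$ about $v_0$. The hypotheses are those of \cite[Assumption~4.1]{Bacho}.

\begin{Assumption}\label{ass}
There are $R,\beta,L>0$ such that $B_R\subset D$ and the following hold.
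\begin{enumerate}
\item[\textup{(A1)}] $\F'(v_0)$ is invertible, with $\|\F'(v_0)^{-1}\|\le\beta$.
\item[\textup{(A2)}] $\|\F'(u)-\F'(v)\|\le L\|u-v\|$ for all $u,v\in B_R$.
\item[\textup{(A3)}] $\F'(v)$ is invertible for all $v\in B_R$, and
\[
M:=\sup_{v\in B_R}\|\F'(v)\|<\infty,\qquad
\sigma_*:=\inf_{v\in B_R}\|\F'(v)^{-1}\|^{-1}>0 .
\]
\end{enumerate}
\end{Assumption}

The learning error and the forcing terms are
\[
\varepsilon_\lambda:=\sup_{v\in B_R}\|\widehat R_\lambda(v)-R_\lambda(v)\|,\qquad
\theta_k:=\frac{\lambda_k}{\lambda_k+\sigma_*^2}+M^2\varepsilon_{\lambda_k}.
\]
When $\sup_k\theta_k\le\bar\theta<1$, we put, as in \cite{Bacho},
\[
\eta:=\|\F'(v_0)^{-1}\F(v_0)\|,\qquad
\widetilde L:=\frac{L}{1-\bar\theta},\qquad
\widetilde h:=\beta\widetilde L\eta,\qquad
\phi(t):=\eta-t+\tfrac12\beta\widetilde Lt^2 .
\]
Condition \eqref{eq:criterion} reads $\widetilde h\le\frac12$. In that case we define the smaller root $t_*$ of $\phi$ and one further radius $\rho$ by
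\[
t_*:=\frac{1-\sqrt{1-2\widetilde h}}{\beta\widetilde L}
=\frac{2\eta}{1+\sqrt{1-2\widetilde h}},\qquad
\rho:=(1-\bar\theta)\,t_*+2\bar\theta\eta .
\]
Thus $t_*\le\rho\le2\eta$.

\subsection{Convergence}

\begin{Theorem}[Tikhonov--inexact Newton--Kantorovich, corrected]\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[\textup{(a)}] If $v_k\in B_R$, then $\|\F'(v_k)\delta v_k+\F(v_k)\|\le\theta_k\|\F(v_k)\|$.
\end{enumerate}
Suppose further that $\sup_k\theta_k\le\bar\theta<1$, $\widetilde h\le\frac12$ and $t_*\le R$. Assume either that the iterates remain in $B_R$, as in \cite{Bacho}, or that $\rho\le R$.
\begin{enumerate}
\item[\textup{(b)}] The map $\F$ has exactly one zero $v_*$ in $B_{t_*}$. The iterates are well defined and converge to $v_*$, and all their Newton points lie in $B_{t_*}$.

\item[\textup{(c)}] The sequence
\begin{equation}\label{eq:damped}
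t_0:=0,\qquad t_{k+1}:=t_k-(1-\theta_k)\frac{\phi(t_k)}{\phi'(t_k)}
\end{equation}
increases to $t_*$, and
\begin{equation}\label{eq:bounds}
\|v_k-v_*\|\le t_*-t_k,\qquad
\|v_{k+1}-v_k\|\le\frac{1+\theta_k}{1-\theta_k}\,(t_{k+1}-t_k),\qquad
\|v_k-v_0\|\le\rho .
\end{equation}

\item[\textup{(d)}] The errors $e_k:=\|v_k-v_*\|$ satisfy
\begin{equation}\label{eq:local}
e_{k+1}\le\theta_ke_k+(1+\theta_k)\frac{L}{2\sigma_*}\,e_k^2 .
\end{equation}
If $\lambda_k\to0$ and $\varepsilon_{\lambda_k}\to0$, then $\theta_k\to0$, so the coefficients in \eqref{eq:local} tend to those of the quadratic estimate $e_{k+1}\le\frac{L}{2\sigma_*}e_k^2$ for exact Newton steps.
\end{enumerate}
\end{Theorem}

The orders of convergence listed in \cite[Corollary~4.3]{Bacho} follow, together with a geometric bound that holds from the first step.

\begin{Corollary}[Convergence rates]\label{cor:rates}
Assume all the hypotheses of Theorem~\ref{thm:main}.
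\begin{enumerate}
\item[\textup{(i)}] We have $e_k\le\big(\frac{1+\bar\theta}{2}\big)^kt_*$ for every $k$, and $e_{k+1}\le(\bar\theta+o(1))\,e_k$.
\item[\textup{(ii)}] If $\theta_k\to0$, then $e_{k+1}=o(e_k)$.
\item[\textup{(iii)}] If $\theta_k=O(\|\F(v_k)\|^\alpha)$ with $\alpha>0$, then $e_{k+1}=O\big(e_k^{\min\{2,1+\alpha\}}\big)$. In particular, $\alpha=1$ gives quadratic convergence.
\end{enumerate}
\end{Corollary}

\subsection{Comparison with the printed statement}

In place of \eqref{eq:bounds}, \cite[Theorem~4.2]{Bacho} asserts
\begin{equation}\label{eq:printed}
\|v_k-v_*\|\le t_*-\tau_k,\qquad
\|v_{k+1}-v_k\|\le\tau_{k+1}-\tau_k,\qquad
\|v_k-v_0\|\le t_*,
\end{equation}
where $\tau_{k+1}=\tau_k-\phi(\tau_k)/\phi'(\tau_k)$ is the undamped sequence. Its other conclusions are contained in (a), (b) and (d). Each inequality in \eqref{eq:printed} can fail.

\begin{Example}[An affine equation]\label{ex:counter}
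Take $\V=\W=D=\mathbb R$, $\F(v)=v-1$, $v_0=0$ and $R=2$. Assumption~\ref{ass} holds with $\beta=M=\sigma_*=1$ and any $L>0$, and $\eta=v_*=1$. For $\lambda_k\equiv\lambda$ and $\widehat R_\lambda=(1+\lambda)^{-1}+\varepsilon$ with $\varepsilon\ge0$, we have
\[
\theta_k\equiv\bar\theta:=\frac{\lambda}{1+\lambda}+\varepsilon,\qquad
v_k=1-\Big(\frac{\lambda}{1+\lambda}-\varepsilon\Big)^k .
\]
Choose $\lambda=\frac19$, $\varepsilon=\frac35$ and $L=\frac9{80}$. Then $\bar\theta=\frac7{10}$, $\widetilde h=\frac38$, $t_*=\frac43$ and $v_k=1-(-\frac12)^k\in B_R$, so all hypotheses hold. With $\tau_0=0$ we get $\tau_1=1$, and
\[
|v_1-v_*|=\tfrac12>\tfrac13=t_*-\tau_1,\qquad
|v_1-v_0|=\tfrac32>t_*>\tau_1-\tau_0 .
\]
This contradicts all three inequalities.

The error bound fails even for an exact surrogate, and for every choice of $\tau_0$, which \cite{Bacho} leaves implicit. Indeed, $\lambda=1$, $\varepsilon=0$ and $L=\frac3{16}$ give the same $\phi$ and $e_k=2^{-k}$. The bound for $k=0$ forces $\tau_0<t_*$. Then $\tau_k$ converges quadratically to the simple root $t_*$, so $t_*-\tau_k<2^{-k}$ for large $k$.
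\end{Example}

\begin{Remark}[The corrected bounds are attained in the limit]\label{rem:sharp}
In the same family, fix $\bar\theta\in(0,1)$ and let $L\downarrow0$. Then $t_*\to1$, $t_k\to1-\bar\theta^k$ and $\rho\to1+\bar\theta$. The three right-hand sides in \eqref{eq:bounds} therefore tend to
\[
\bar\theta^k,\qquad(1+\bar\theta)\,\bar\theta^k,\qquad1+\bar\theta .
\]
For $\varepsilon=0$ we have $v_k=1-\bar\theta^k$, which attains the first value for every $k$. For $\lambda\downarrow0$ and $\varepsilon\uparrow\bar\theta$ we have $v_k\to1-(-\bar\theta)^k$, which attains the second for every $k$ and the third for $k=1$.
\end{Remark}

\section{Conclusion and Outlook}\label{sec:conclusion}

The convergence criterion proposed in \cite{Bacho} is valid, and the iterates are majorized by the damped sequence \eqref{eq:damped}. The Hilbert structure and the form of the surrogate enter only in Step~1 of the proof. The remaining steps apply in Banach spaces to any iteration that satisfies \eqref{eq:step}, so other learned solvers can be analyzed by checking that one inequality. We do not claim that \eqref{eq:criterion} is the weakest sufficient condition.

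\begin{thebibliography}{99}

\bibitem{Bacho}
A.~Bacho, A.~G. Sorokin, X.~Yang, T.~Bourdais, E.~Calvello, M.~Darcy, A.~Hsu, B.~Hosseini, and H.~Owhadi.
Operator learning at machine precision.
arXiv:2511.19980, November 2025.

\bibitem{DES}
R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug.
Inexact Newton methods.
\emph{SIAM J. Numer. Anal.}, 19:400--408, 1982.

\bibitem{FS07}
O.~P. Ferreira and B.~F. Svaiter.
Kantorovich's theorem on Newton's method.
arXiv:1209.5704, 2012.

\bibitem{FS12}
O.~P. Ferreira and B.~F. Svaiter.
A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance.
\emph{J. Complexity}, 28, 2012. arXiv:1110.3430.

\bibitem{Guo}
X.~Guo.
On semilocal convergence of inexact Newton methods.
\emph{J. Comput. Math.}, 25:231--242, 2007.

\bibitem{KA}
L.~V. Kantorovich and G.~P. Akilov.
\emph{Functional Analysis in Normed Spaces}.
Pergamon, Oxford, 1964.

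\bibitem{Moret}
I.~Moret.
A Kantorovich-type theorem for inexact Newton methods.
\emph{Numer. Funct. Anal. Optim.}, 10, 1989.

\bibitem{Ortega}
J.~M. Ortega.
The Newton--Kantorovich theorem.
\emph{Amer. Math. Monthly}, 75:658--660, 1968.

\bibitem{RGN}
E.~Ramos, M.~Gameiro, and V.~Nolasco.
On the feasibility and convergence of the inexact Newton method under minor conditions on the error terms.
arXiv:2005.07838, 2020.

\bibitem{ShenLi}
W.~Shen and C.~Li.
Kantorovich-type convergence criterion for inexact Newton methods.
\emph{Appl. Numer. Math.}, 59, 2009.

\bibitem{Ypma}
T.~J. Ypma.
Local convergence of inexact Newton methods.
\emph{SIAM J. Numer. Anal.}, 21:583--590, 1984.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A_k:=\F'(v_k)$.

\medskip
\emph{Step 1: One learned step.}
Let $v_k\in B_R$. Abbreviate $A=A_k$, $\lambda=\lambda_k$, $\widehat R=\widehat R_\lambda(v_k)$ and $E=R_\lambda(v_k)-\widehat R$. Since $A(\lambda I+A^*A)^{-1}=(\lambda I+AA^*)^{-1}A$, we have
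\[
I-A\widehat RA^*=\lambda(\lambda I+AA^*)^{-1}+AEA^*,\qquad
I-\widehat RA^*A=\lambda(\lambda I+A^*A)^{-1}+EA^*A .
\]
By (A3), $\|A\|\le M$, $AA^*\ge\sigma_*^2I$ and $A^*A\ge\sigma_*^2I$, so both operators have norm at most $\theta_k$. Applying the first to $\F(v_k)$ proves (a). The second maps $v_k-z_k=A^{-1}\F(v_k)$ to $v_{k+1}-z_k$, so
\begin{equation}\label{eq:step}
\|v_{k+1}-z_k\|\le\theta_k\|v_k-z_k\| .
\end{equation}

\medskip
\emph{Step 2: The scalar sequence.}
If $\eta=0$, then $\F(v_0)=0$, $v_k=v_0$ and $t_k=t_*=0$, and there is nothing to prove. Let $\eta>0$ and put $\kappa:=\beta\widetilde L$. The hypotheses give
\[
\kappa t_*\le2\kappa\eta\le1,\qquad \beta L\le(1-\theta_k)\kappa .
\]
Denote the Newton step and the Newton point of $\phi$ at $t_k$ by
\[
n_k:=\frac{\phi(t_k)}{1-\kappa t_k},\qquad s_k:=t_k+n_k,
\qquad\text{so that}\qquad t_{k+1}=s_k-\theta_kn_k .
\]
If $0\le t_k<t_*$, then $n_k\ge\phi(t_k)>0$, and $s_k<t_*$ by strict convexity of $\phi$. Hence $t_k<t_{k+1}\le s_k<t_*$ for all $k$. Since $t_{k+1}-t_k\ge(1-\bar\theta)\phi(t_k)$, it follows that $t_k\to t_*$, $s_k\to t_*$ and $n_k\to0$. Moreover,
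\begin{equation}\label{eq:twoeta}
t_k+2n_k=\frac{2\eta-t_k}{1-\kappa t_k}\le2\eta,
\end{equation}
and therefore
\[
r_k:=s_k+\theta_kn_k=(1-\theta_k)s_k+\theta_k(t_k+2n_k)\le\rho .
\]

Fix $k$ and write $\theta=\theta_k$. Expanding $\phi(s_k)$ about $t_k$ and about $t_{k+1}$ gives
\[
\tfrac\kappa2n_k^2=\phi(s_k)=(1-\kappa t_{k+1})(s_{k+1}-s_k)+\tfrac\kappa2\theta^2n_k^2 .
\]
Substituting $r_k=t_k+(1+\theta)n_k$ and $t_{k+1}=t_k+(1-\theta)n_k$ gives
\[
(1+\theta)\big(1-(1-\theta)\kappa r_k\big)-(1+\theta^2)(1-\kappa t_{k+1})
=\theta(1-\theta)(1-2\kappa n_k)+2\theta^2\kappa t_k ,
\]
which is nonnegative because $n_k\le\eta$ by \eqref{eq:twoeta}. Thus $1-\beta Lr_k\ge\frac{1+\theta^2}{1+\theta}(1-\kappa t_{k+1})>0$, and
\begin{equation}\label{eq:scalar}
(1-\beta Lr_k)(s_{k+1}-s_k)
\ \ge\ \frac{1+\theta^2}{1+\theta}\cdot\frac\kappa2(1-\theta^2)\,n_k^2
\ \ge\ \frac{\beta L}{2}(1+\theta^2)\,n_k^2 .
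\end{equation}

\medskip
\emph{Step 3: The induction.}
The linearization of $\F$ at $v_j$ is $x\mapsto A_j(x-z_j)$. Integrating (A2) along the segment from $v_j$ to $x$ gives Taylor's inequality in the form
\begin{equation}\label{eq:taylor}
\|\F(x)-A_j(x-z_j)\|\le\tfrac L2\|x-v_j\|^2\qquad(x,v_j\in B_R).
\end{equation}
We claim that, for every $k$,
\begin{equation}\label{eq:claim}
v_k\in B_R,\qquad\|z_k-v_0\|\le s_k,\qquad\|z_k-v_k\|\le n_k .
\end{equation}
This holds for $k=0$ because $s_0=n_0=\eta$. Assume it for $k$. Then $z_k\in B_{t_*}\subset B_R$, and \eqref{eq:step} gives
\begin{equation}\label{eq:next}
\|v_{k+1}-z_k\|\le\theta_kn_k,\qquad\|v_{k+1}-v_0\|\le r_k\le\rho .
\end{equation}
Under either alternative in the theorem, $v_{k+1}\in B_R$. By (A1) and (A2), $\beta\|A_{k+1}x\|\ge(1-\beta Lr_k)\|x\|$ for all $x\in\V$. Now use \eqref{eq:taylor} at $x=z_k$, once with $j=k$ and once with $j=k+1$:
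\begin{align*}
(1-\beta Lr_k)\|z_{k+1}-z_k\|
&\le\beta\|A_{k+1}(z_k-z_{k+1})\|\\
&\le\beta\|\F(z_k)\|+\beta\|\F(z_k)-A_{k+1}(z_k-z_{k+1})\|
\le\frac{\beta L}{2}(1+\theta_k^2)\,n_k^2 .
\end{align*}
Comparison with \eqref{eq:scalar} yields
\begin{equation}\label{eq:majorize}
\|z_{k+1}-z_k\|\le s_{k+1}-s_k .
\end{equation}
Hence $\|z_{k+1}-v_0\|\le s_{k+1}$ and $\|z_{k+1}-v_{k+1}\|\le s_{k+1}-s_k+\theta_kn_k=n_{k+1}$. This proves \eqref{eq:claim}.

\medskip
\emph{Step 4: The limit.}
By \eqref{eq:majorize}, the points $z_k$ converge to some $v_*\in B_{t_*}$, and $\|z_k-v_*\|\le t_*-s_k$. Since $\|\F(z_k)\|\le\frac L2n_k^2\to0$, we have $\F(v_*)=0$. By \eqref{eq:claim} and \eqref{eq:next},
\[
\|v_k-v_*\|\le n_k+t_*-s_k=t_*-t_k,\qquad
\|v_{k+1}-v_k\|\le(1+\theta_k)n_k,\qquad
\|v_k-v_0\|\le\rho .
\]
As $t_{k+1}-t_k=(1-\theta_k)n_k$, this proves (c) and the convergence of the iterates.

If $w\in B_{t_*}$ is any zero of $\F$, then (A1) and (A2) give
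\[
\|w-v_*\|\le\beta\|\F(w)-\F(v_*)-A_0(w-v_*)\|\le\beta Lt_*\|w-v_*\| .
\]
Here $\beta Lt_*\le1-\theta_0<1$ because $\lambda_0>0$. Thus $w=v_*$, which completes (b).

Finally, \eqref{eq:taylor} at $x=v_*$ and (A3) give $\sigma_*\|z_k-v_*\|\le\frac L2e_k^2$, while \eqref{eq:step} gives
\[
e_{k+1}\le\theta_k\|v_k-z_k\|+\|z_k-v_*\|\le\theta_ke_k+(1+\theta_k)\|z_k-v_*\| .
\]
These two estimates prove \eqref{eq:local}. The last assertion of (d) follows from the definition of $\theta_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We may assume $\eta>0$. Since $\kappa t_*\le1$,
\[
\phi(t_k)=(t_*-t_k)\big(1-\tfrac\kappa2(t_*+t_k)\big)\ge\tfrac12(t_*-t_k)(1-\kappa t_k).
\]
Hence $n_k\ge\frac12(t_*-t_k)$ and $t_*-t_{k+1}\le\frac{1+\bar\theta}{2}(t_*-t_k)$. With \eqref{eq:bounds}, this gives the first bound in (i). The other assertions follow from \eqref{eq:local}, because $e_k\to0$ and $\|\F(v_k)\|\le Me_k$.
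\end{proof}

\end{document}
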